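# Maximum k-Splittable s,t-Flows on Graphs of Bounded Treewidth: A Linear-Time Approximation Scheme and a Faster Exact Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The maximum $k$-splittable $s,t$-flow (MkSF) problem asks how much flow can be sent from $s$ to $t$ along at most $k$ paths in a graph with $m$ capacitated edges. For graphs of bounded treewidth, Koch, Skutella, and Spenke gave an $O(m^{k+1})$-time algorithm for constant $k$. For arbitrary $k$ they gave an approximation scheme whose running time is a polynomial of degree depending on the accuracy and on the treewidth. We improve both results, for directed and for undirected graphs:

(i) For arbitrary $k$ and treewidth $\omega$, a $(1-\epsilon)$-approximate solution, with its paths given in compact form, can be computed with $(\omega/\epsilon)^{O(\omega^2\log(1/\epsilon)/\epsilon)}\cdot m$ arithmetic operations. This bound is linear in $m$ and independent of $k$.

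(ii) For constant $k\ge2$ and constant treewidth, an optimal solution can be computed with $O(m^{k-1}\log^2 m)$ operations. Under the Strong Exponential Time Hypothesis, the exponent $k-1$ is optimal for every $k\ge3$, already for treewidth four.

(iii) Unless P = NP, no minor-closed graph class of unbounded treewidth admits a polynomial time approximation scheme, even for $k=3$.

## 1 Introduction

A flow that is to be carried by vehicles, or by connections in a communication network, is of little use if it is scattered over too many routes. Limiting the number of routes makes the maximum flow problem NP-hard, because the routes must be chosen and their loads must be packed into the edges they share. On tree-like networks both difficulties can be handled in polynomial time, up to an arbitrarily small error. The degree of the known polynomial, however, grows quickly as the error shrinks. In this paper we show that linear time is enough.

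**Problem Description.** We are given a connected directed or undirected graph $G=(V,E)$ with $m$ edges and capacities $u_e\in\mathbb Q_{>0}$, two distinct nodes $s,t$, and a number $k$. Parallel edges are allowed. The capacity of an undirected edge bounds the total flow in both directions. MkSF asks for at most $k$ simple $s,t$-paths, not necessarily distinct, and flow values on them that respect the capacities and have maximum sum. We denote this maximum by $OPT$. The treewidth of a directed graph is that of its underlying graph.

Running times count arithmetic operations, comparisons, and roundings to integers at unit cost. All numbers in our algorithms have length polynomial in the input length and $1/\epsilon$.

Since $k$ paths may have total length far above $m$, our approximation scheme returns them in *compact form*. This consists of values $f_1,\dots,f_\ell$ and integral $s,t$-flows $x_1,\dots,x_\ell$ of values $q_1,\dots,q_\ell$ such that $\sum_jq_j\le k$ and $\sum_jf_jx_j$ respects the capacities. Decomposing $x_j$ and dropping cycles yields $q_j$ paths, each of which carries $f_j$. Listing them takes $O(m)$ further time per path.

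**Results from the Literature.** Baier, Köhler, and Skutella [1] introduce the problem and give a $\frac12$-approximation algorithm for general graphs. Koch and Spenke [11] show that a ratio better than $5/6$ is NP-hard to achieve for every constant $k\ge2$. Naves, Sonnerat, and Vetta [14] prove inapproximability on planar graphs for the different problem in which the paths must be edge-disjoint.

Our starting point is the paper of Koch, Skutella, and Spenke [10], who first select the path values (packing) and then the paths (routing). For constant $k$ they generate $O(m^k)$ candidates for the values. On graphs of bounded treewidth each candidate is tested in linear time. For arbitrary $k$ they prove that $O(\log(1/\epsilon)/\epsilon^2)$ different values suffice for a $(1-\epsilon)$-approximation. Their dynamic program records the exact number of paths of each value between any two nodes of a bag. For treewidth $\omega$, the resulting time bound contains a factor $(k/\epsilon)^{O(\omega^2\log(1/\epsilon)/\epsilon^2)}$, where $k$ may be of order $m$. We know of no later improvement of either bound.

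Routing paths of several values is closely related to integer multicommodity flow. Bodlaender, Mannens, Oostveen, Pandey, and van Leeuwen [2] show that this problem, with two commodities and unary capacities, is XALP-complete when parameterized by treewidth. With binary capacities it is NP-complete on directed graphs of pathwidth at most 13. For a single commodity, Hagerup, Katajainen, Nishimura, and Ragde [7] obtain linear time by describing subgraphs through their cut values, a point of view that we also use.

Lampis [13] obtains approximation schemes for many problems on graphs of bounded width by rounding the integers in dynamic programming tables to powers of $1+\delta$. We borrow this idea. His method is designed for programs that add their entries, and he points to subtraction as an obstacle. In a flow problem the obstacle takes the form of flow conservation, which rounded path counts violate.

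**Our Contribution.** We keep the two stages of [10] and strengthen both.

In Section 2 we show that $O(\log(1/\epsilon)/\epsilon)$ path values suffice. They can be written down from a constant-factor estimate of $OPT$, so nothing has to be guessed. For the underlying statement on bins and items, this number is best possible.

In Section 3 we give the approximation scheme and the exact algorithm for graphs of bounded treewidth. The scheme rests on two ideas. First, its table entries are capacities of small substitute networks. Rounding all capacities down by a factor $1-\delta$ costs at most this factor in flow value, however many subgraphs a path visits. Second, we reserve a small part of each subgraph for its widest paths. This confines every entry to a range whose number of scales depends only logarithmically on the size of the subgraph, and not on $k$. The method also gives a fully polynomial approximation scheme for integer multicommodity flow when the treewidth and the number of commodities are fixed.

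In Section 4 we show, under standard complexity assumptions, that three features of these results cannot be improved. The exponent of the exact algorithm cannot be lowered for $k\ge3$, the scheme for MkSF cannot be made fully polynomial, and it cannot be extended to any further minor-closed class. We do not claim that the dependence of the scheme on $\omega$ and $\epsilon$ is optimal.

## 2 The Packing Stage

As in [10], we view the paths of an optimal solution as bins whose capacities are the path values. An item packed into a bin stands for a copy of that path carrying the size of the item. Every packing of at most $k$ items thus defines a feasible $k$-splittable flow. Throughout the paper, $0<\epsilon\le1/2$.

**Lemma 1.** *Consider $k$ bins of total capacity $X\le U$, where $U>0$. Let*
$$\ell:=1+\Big\lceil\frac{2\ln(1/\epsilon)}{\epsilon}\Big\rceil\qquad\text{and}\qquad f_j:=(1-\epsilon)^{j-1}\frac{U}{\epsilon k}\quad\text{for } j=1,\dots,\ell .$$
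*There is a packing of at most $k$ items with sizes in $\{f_1,\dots,f_\ell\}$ and total size at least $X-3\epsilon U$.*

*Proof.* Discard the $\lfloor\epsilon k\rfloor$ smallest bins. Their total capacity is at most $\epsilon X$. Put into each remaining bin as many items of size $f_1$ as fit. The number of these items is at most $X/f_1\le\epsilon k$, and hence at most $\lfloor\epsilon k\rfloor$. We can therefore afford one more item for each remaining bin.

Let $\rho<f_1$ be the free space in such a bin. If $\rho\ge f_\ell$, add an item of the largest size that fits. This wastes at most $\epsilon\rho$. Otherwise the waste is $\rho<f_\ell\le\epsilon^2f_1=\epsilon U/k$. The total loss is at most $\epsilon X+\epsilon X+\epsilon U$. □

Notice that $f_1/f_\ell=(1/\epsilon)^{O(1)}$. The number of sizes cannot be reduced by more than a constant factor, even if the sizes may be adapted to the bins.

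**Lemma 2.** *For every $\epsilon\le1/64$ there is a collection of $k$ bins, for some $k$, such that every packing of at most $k$ items that fills a $(1-\epsilon)$-fraction of the total capacity uses $\Omega(\log(1/\epsilon)/\epsilon)$ different sizes.*

*Proof.* Let $K=2^L$ be the largest power of two with $K\le1/(16\epsilon)$. For all integers $0\le i<L$ and $0\le p<K$, take a group of $K/2^i$ bins of capacity $x_{ip}:=2^i(1+p/K)$. The total capacity is $X<2LK^2$. The $LK$ intervals $(x_{ip}-2^{i-1}/K,\,x_{ip}]$ are pairwise disjoint.

Suppose that at most $LK/2$ sizes are used. Then at least $LK/2$ groups have no item size in their interval. A bin in such a group either wastes at least $2^{i-1}/K$ or holds two or more items. There are at least as many empty bins as bins with two or more items, and each empty bin wastes at least $1\ge2^{i-1}/K$. We can thus charge $2^{i-1}/K$ for every bin of these groups, that is, $1/2$ per group, while using the waste of each bin at most twice. The total waste is at least $LK/8>X/(16K)\ge\epsilon X$. □

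## 3 The Routing Stage for Bounded Treewidth

This section proves our main result, which strengthens both parts of Theorem 1 in [10].

**Theorem 1.** *Let $G$ be a directed or undirected graph of treewidth at most $\omega$.*

*(i) For arbitrary $k$, a $(1-\epsilon)$-approximate solution to* MkSF *can be computed in compact form in time $(\omega/\epsilon)^{O(\omega^2\log(1/\epsilon)/\epsilon)}\cdot m$.*

*(ii) For constant $k\ge2$ and constant $\omega$, an optimal solution can be computed in time $O(m^{k-1}\log^2m)$.*

### 3.1 Preliminaries on Hierarchies of Clusters

An edge *leaves* a node set $S$ if it can be traversed from a node in $S$ to a node outside $S$. For $C\subseteq E$, let $\partial C$ be the set of nodes incident both with an edge in $C$ and with an edge outside $C$. The following lemma applies a tree clustering in the style of Frederickson [4] to a tree decomposition.

**Lemma 3.** *In time $2^{O(\omega)}m$ one can compute partitions $\mathcal P_0,\dots,\mathcal P_D$ of $E$ such that*

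*(i) $\mathcal P_0$ consists of the single edges, and $\mathcal P_D=\{E\}$;*

*(ii) for $h\ge1$, each member of $\mathcal P_h$ is the union of one or two members of $\mathcal P_{h-1}$;*

*(iii) $|\mathcal P_h|=O((19/20)^hm)$, and $|\partial C|\le6\omega+6$ for all $C\in\mathcal P_h$.*

*Proof.* Korhonen [12] computes a tree decomposition of width at most $2\omega+1$ in time $2^{O(\omega)}|V|$. We may assume that it has $O(|V|)$ bags. For each edge $e$, attach a new leaf, whose bag consists of the ends of $e$, to a bag containing these ends. Then replace tree nodes of degree above three by paths of copies. This gives a decomposition tree $T_0$ with $O(m)$ nodes and maximum degree at most three.

Suppose that $T_h$ has $N\ge2$ nodes and maximum degree at most three. More than $N/2$ of its nodes have degree at most two, so more than $N/4$ tree edges have such an end. A maximal matching among these edges has size at least $N/20$. Contract the matching to obtain $T_{h+1}$, whose maximum degree is again at most three. Stop when one node remains.

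Each node of $T_h$ represents a subtree of $T_0$, and thereby the set $C$ of edges whose leaves lie in this subtree. The nonempty sets $C$ form $\mathcal P_h$. A node of $\partial C$ occurs in bags inside and outside the subtree. It therefore lies in the bag at the inner end of one of the at most three tree edges leaving the subtree. The sets $\partial C$ are found bottom-up by counting, for each boundary node, its incident edges in $C$. □

We call the members of $\mathcal P_h$ the *clusters* of *level* $h$. The clusters of level $h-1$ contained in $C\in\mathcal P_h$ are the *children* of $C$. We have $|C|\le2^h$ and $D=O(\log m)$. Sums and unions indexed by $A$ range over the children of the cluster at hand.

Put $B(C):=\partial C\cup\{s,t\}$ and $b:=6\omega+8$, so that $|B(C)|\le b$. Two facts follow directly from the definition.

**(B1)** Let $A$ be a child of $C$ and let $v$ be incident with an edge of $A$. If $v\in B(C)$, or if $v$ is incident with an edge outside $A$, then $v\in B(A)$. In particular, $B(C)\subseteq\bigcup_AB(A)$.

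**(B2)** If $A\subseteq C$ and $A'\cap C=\emptyset$, then $B(A)\cap B(A')\subseteq B(C)$.

We may spend time polynomial in $h$ on each cluster of level $h$ and still obtain a linear total, because
$$\sum_h|\mathcal P_h|\,(h+1)^M\le M^{O(M)}\,m\qquad\text{for } M\ge2. \tag{1}$$

As a first application we compute the estimate required in Lemma 1. The last step of the proof follows the comparison with uniform flows in [1].

**Lemma 4.** *A number $U$ with $U/6\le OPT\le U$ can be computed in time $2^{O(\omega)}m$.*

*Proof.* Let $C$ be a cluster of level $h$, let $S\subseteq B(C)$, and let $\lambda>0$. For $R\subseteq V$, consider the total capacity of those edges of $C$ that leave $R$ and have capacity at least $\lambda$. Let $g_C(S,\lambda)$ be the minimum of this quantity over all $R$ with $R\cap B(C)=S$. By (B1), for $h\ge1$,
$$g_C(S,\lambda)=\min\Big\{\sum_Ag_A(S'\cap B(A),\lambda)\ :\ S'\subseteq\bigcup_AB(A),\ S'\cap B(C)=S\Big\}. \tag{2}$$

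As a function of $\lambda$, this is a non-increasing, left-continuous step function that is eventually zero. Its positive values lie close together. To see this, let $\beta$ be the minimum, over the same sets $R$, of the largest capacity of an edge of $C$ leaving $R$, taken as zero if there is no such edge. Then $g_C(S,\lambda)=0$ for $\lambda>\beta$, and $\beta\le g_C(S,\lambda)\le2^h\beta$ for $\lambda\le\beta$.

We compute approximations $\tilde g_C$ bottom-up. On level 0 they are exact. On level $h\ge1$ we apply (2) to the approximations of the children and then thin out the result as follows. Scan its positive values in increasing order. Keep the first one, and keep a later one only if it exceeds the last kept value by a factor greater than $1+1/(4h^2)$. Lower every other value to the last kept one.

Since $\sum_h1/(4h^2)<1/2$, we have $g_C/2\le\tilde g_C\le g_C$. The positive values of $\tilde g_C(S,\cdot)$ thus lie within a factor $2^{h+1}$ of each other, so this function has $O(h^3)$ steps. By (1), the total time is $2^{O(\omega)}m$.

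Now $g(\lambda):=g_E(\{s\},\lambda)$ is the maximum value of an $s,t$-flow on the edges of capacity at least $\lambda$. Let $\tilde g$ be its approximation. If $\tilde g$ vanishes everywhere, then $OPT=0$. Otherwise let $\lambda^*$ be the largest $\lambda$ with $\tilde g(\lambda)\ge k\lambda$, and put $U:=3k\lambda^*$.

For every $\lambda>\lambda^*$, the paths of value at least $\lambda$ in an optimal solution carry at most $g(\lambda)<2k\lambda$. The other paths carry at most $k\lambda$. Hence $OPT\le U$.

Conversely, $\lfloor u_e/\lambda^*\rfloor\ge u_e/(2\lambda^*)$ whenever $u_e\ge\lambda^*$. The integral capacities $\lfloor u_e/\lambda^*\rfloor$ therefore admit an integral flow of value at least $k/2$. It yields $\lceil k/2\rceil$ paths that can each carry $\lambda^*$. Hence $OPT\ge U/6$. □

### 3.2 The Approximation Scheme

We state the routing problem for $\ell$ *classes* of paths, each with its own terminals.

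*Input:* A capacitated graph $G$ of treewidth at most $\omega$, an accuracy $\epsilon$, and for $j=1,\dots,\ell$ two distinct nodes $s_j,t_j$ and a value $f_j>0$. A vector $q\in\mathbb Z_{\ge0}^\ell$ is called *routable* if one can send $f_j$ units along each of $q_j$ paths from $s_j$ to $t_j$, for all $j$ at once, within the capacities.

*Task:* Compute a list $Q$ of routable vectors such that, for every routable $q$, some $q'\in Q$ satisfies $q'\ge(1-\epsilon)q$.

Let $f_{\min}$ and $f_{\max}$ be the smallest and the largest value, and put $\Delta:=f_{\max}/f_{\min}$.

**Theorem 2.** *This problem can be solved in time*
$$\Big(\frac{\omega\,\ell\,\log_2(2\Delta)}{\epsilon}\Big)^{O(\omega^2\ell)}\cdot m .$$
*For any integral vector $q$ with $0\le q\le q'$ for some $q'\in Q$, a routing can be found in the same time, given as one integral flow per class.*

**Links.** Write $B_j(C):=\partial C\cup\{s_j,t_j\}$. A *$j$-link* of $C$ is an ordered pair $(v,w)$ of distinct nodes of $B_j(C)$. We treat links as arcs, and links of different clusters as different arcs. Let $W_C(v,w)$ be the largest bottleneck capacity of a $v,w$-path in $C$, or zero if there is no such path.

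Let $C$ have level at least one. If we cut a widest $v,w$-path in $C$ into maximal subpaths lying in a single child, (B1) gives the following.

**(W)** If $(v,w)$ is a $j$-link of $C$ with $W_C(v,w)>0$, then there is a $v,w$-path of $j$-links of the children of $C$ in which each link $(v',w')$ of a child $A$ satisfies $W_A(v',w')\ge W_C(v,w)$.

Conversely, a path of links of positive width expands into a walk in $C$ with the same bottleneck. Hence the numbers $W_C$ can be computed from those of the children in time $\ell b^{O(1)}$.

**Grids.** Define
$$\delta_h:=\frac1{4\lceil1/\epsilon\rceil(h+1)^2},\qquad\theta_0:=\frac{\delta_0}{2\ell f_{\max}},\qquad\theta_h:=\frac{\delta_h}{b^2}\,\theta_{h-1}\quad\text{for }h\ge1.$$
Notice that $1/\delta_h$ is an integer and that $\sum_h2\delta_h<\epsilon$.

Consider a link $(v,w)$ of $C\in\mathcal P_h$, and let $W:=W_C(v,w)$. The *range* of the link is the set of integers $z$ with
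$$\lfloor\theta_hW\rfloor\le z\le2^hW/f_{\min}.$$
Its *grid* consists of those terms of the sequence
$$\gamma_0:=\lfloor\theta_hW\rfloor,\qquad\gamma_{i+1}:=\lfloor(1+\delta_h)\gamma_i\rfloor+1$$
that lie in the range. An integer $z$ with $\gamma_i\le z<\gamma_{i+1}$ satisfies $z\le(1+\delta_h)\gamma_i$. Rounding a number $z$ of the range down to the grid therefore leaves at least $(1-\delta_h)z$.

If $W=0$, the grid is $\{0\}$. Otherwise $\gamma_i>(1+\delta_h)^{i-1}\theta_hW$ for $i\ge1$. Since $2^h/(\theta_hf_{\min})\le(2\ell\Delta/\delta_0)(2b^2/\delta_h)^h$, the number of grid points is at most
$$2+\log_{1+\delta_h}\frac{2^h}{\theta_hf_{\min}}\ \le\ \Big(\frac{(h+1)\,\omega\,\ell\,\log_2(2\Delta)}{\epsilon}\Big)^{O(1)}. \tag{3}$$
This bound does not depend on $W$, which is the purpose of the lower end of the range.

**States.** A *state* $y$ of $C$ assigns a grid point $y_j(v,w)$ to each $j$-link of $C$, for all $j$. For $S\subseteq V$ we write
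$$y_j(S):=\sum_{v\in S,\,w\notin S}y_j(v,w),$$
and we use the same notation for other functions on links. A state of a cluster $\{e\}$ of level 0 is *feasible* if
$$\sum_jf_j\sum_{(v,w)}y_j(v,w)\le u_e. \tag{4}$$
On this level, $y_j(v,w)=0$ unless $e$ can be traversed from $v$ to $w$. A state $y$ of a cluster of higher level is *feasible* if there are feasible states $y^A$ of its children with
$$y_j(S)\le\sum_Ay^A_j(S)\qquad\text{for all }j\text{ and all }S\subseteq V. \tag{5}$$
By induction on the level, every feasible state $y$ of $C$ satisfies
$$f_j\,y_j(S)\le\sum_{e\in C:\ e\text{ leaves }S}u_e\qquad\text{for all }j\text{ and all }S\subseteq V. \tag{6}$$

**The algorithm.** We compute all feasible states bottom-up. On level 0 we test (4). On higher levels we try every state against every combination of feasible states of the children, and we store one witness for each feasible state. For each $j$, condition (5) has to be tested only for the at most $2^{2b}$ subsets of $\bigcup_AB_j(A)$. At the root we have $B_j(E)=\{s_j,t_j\}$. The list $Q$ consists of the vectors $(y_j(s_j,t_j))_{j=1,\dots,\ell}$ over all feasible states $y$ of the root.

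A state has at most $b^2\ell$ entries. By (3), a cluster of level $h$ is therefore processed in time $((h+1)\,\omega\ell\log_2(2\Delta)/\epsilon)^{O(\omega^2\ell)}$. Summing with (1) gives the time bound of Theorem 2. The next two lemmas prove correctness.

**Lemma 5.** *Every integral vector $q$ with $0\le q\le q'$ for some $q'\in Q$ is routable. The corresponding flows can be found in time $\ell b^{O(1)}m$.*

*Proof.* We use Gale's theorem [5] together with flow integrality. Let $d$ be an integral vector with sum zero on the nodes of a network with integral capacities. There is a feasible integral flow with net outflow $d(v)$ at each node $v$ if and only if, for every node set $S$, the sum $\sum_{v\in S}d(v)$ is at most the capacity leaving $S$.

Starting from the root state that yields $q'$, follow the stored witnesses to select a state for every cluster. Fix $j$ and put $q_j$ units of flow on the root link $(s_j,t_j)$. We push this flow down level by level.

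Suppose that the $j$-links of $C$ carry an integral flow $z\le y_j$ with net outflows $d$. By (5),
$$\sum_{v\in S}d(v)\le z(S)\le y_j(S)\le\sum_Ay_j^A(S)\qquad\text{for all }S.$$
We can thus replace $z$ by an integral flow on the $j$-links of the children that respects the capacities $y_j^A$ and has the same net outflows. This takes one maximum flow computation on $O(b)$ nodes.

On level 0 we arrive at an integral $s_j,t_j$-flow $x_j$ of value $q_j$ in $G$. By (4), $\sum_jf_jx_j$ respects the capacities. □

**Lemma 6.** *For every routable $q$ there is a $q'\in Q$ with $q'\ge(1-\epsilon)q$.*

*Proof.* Let $\kappa_h:=\prod_{i=0}^h(1-\delta_i)^2\ge1-\epsilon$. Given states $y^C$ for all $C\in\mathcal P_h$, let $N_j^h$ be the network formed by the $j$-links of all these clusters, with capacities $y_j^C$. We show by induction on $h$ that feasible states can be chosen such that, for every $j$, the network $N_j^h$ admits an $s_j,t_j$-flow of value $\kappa_hq_j$. For $h=D$ this is the assertion.

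*Level 0.* Fix a routing of $q$ along simple paths, and consider an edge $e$. If a path of class $j$ uses $e$, then both ends of $e$ lie in $B_j(\{e\})$. For each $j$-link $(v,w)$ of $\{e\}$, let $x_j(v,w)$ be the number of paths of class $j$ that traverse $e$ from $v$ to $w$.

Let $a:=\lfloor\theta_0u_e\rfloor$. If $a=0$, put $z:=x$. If $a\ge1$, put
$$z_j(v,w):=\lfloor(1-\delta_0)x_j(v,w)\rfloor+a$$
on the at most two $j$-links along which $e$ can be traversed, and put $z_j:=0$ on the other links. In the latter case the left-hand side of (4) for $z$ is at most $(1-\delta_0)u_e+2\ell f_{\max}\theta_0u_e=u_e$.

In both cases, $z$ satisfies (4), all its entries lie in their ranges, and $z\ge(1-\delta_0)x$. Rounding $z$ down to the grids gives a feasible state $y\ge\kappa_0x$. The routing of class $j$, scaled by $\kappa_0$, is thus feasible in $N_j^0$.

*Level $h\ge1$.* Let feasible states $y^A$ for $A\in\mathcal P_{h-1}$ be given by induction. Condition (5) does not couple the classes, so we construct the new states for each $j$ separately.

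On each $j$-link $(v,w)$ of each $A\in\mathcal P_{h-1}$, set aside a *reserve* of $b^2\lfloor\theta_hW_A(v,w)\rfloor$ units. Since $\theta_{h-1}/\theta_h=b^2/\delta_h$ is an integer,
$$b^2\lfloor\theta_hW_A(v,w)\rfloor\le\delta_h\lfloor\theta_{h-1}W_A(v,w)\rfloor\le\delta_h\,y_j^A(v,w).$$
The remaining capacities in $N_j^{h-1}$ are integral and at least $1-\delta_h$ times the original ones. By flow integrality, they accommodate a family $\mathcal F$ of at least $(1-\delta_h)\kappa_{h-1}q_j$ simple $s_j,t_j$-paths carrying one unit each.

Cut each path of $\mathcal F$ into maximal *segments* whose links belong to the children of a single cluster $C\in\mathcal P_h$. By (B2), the ends of such a segment form a $j$-link of $C$. Let $x_j^C(v,w)$ be the number of segments from $v$ to $w$ that belong to $C$, and put
$$z_j^C(v,w):=x_j^C(v,w)+\lfloor\theta_hW_C(v,w)\rfloor .$$

We claim that $z_j^C$ satisfies (5). For each $j$-link $(v,w)$ of $C$ with $W_C(v,w)>0$, send $\lfloor\theta_hW_C(v,w)\rfloor$ units along the path provided by (W). A link $(v',w')$ of a child $A$ lies on at most $b^2$ of these paths, and each of them carries at most $\lfloor\theta_hW_A(v',w')\rfloor$ units. These paths therefore fit into the reserves. Together with the segments, they send $z_j^C(v,w)$ units from $v$ to $w$, for all links $(v,w)$ at once, within the capacities $y_j^A$. Every unit sent from a node in $S$ to a node outside $S$ uses a link leaving $S$. This proves the claim.

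Next we check that $z_j^C(v,w)$ lies in its range. The lower bound holds by definition. For the upper bound, let $S$ be the set of nodes reachable from $v$ along edges of $C$ of capacity greater than $W_C(v,w)$. Then $w\notin S$, and every edge of $C$ leaving $S$ has capacity at most $W_C(v,w)$. The claim and (6) give
$$z_j^C(v,w)\le z_j^C(S)\le\sum_Ay_j^A(S)\le|C|\,W_C(v,w)/f_j\le2^hW_C(v,w)/f_{\min}.$$

Round $z_j^C$ down to the grids to obtain $y_j^C$. This preserves (5), so the resulting states are feasible. Moreover, $y_j^C\ge(1-\delta_h)x_j^C$. The numbers $x_j^C$, taken over all $C\in\mathcal P_h$, form an $s_j,t_j$-flow of value $|\mathcal F|$. Scaled by $1-\delta_h$, this flow is feasible in $N_j^h$ and has value at least $\kappa_hq_j$. □

This completes the proof of Theorem 2. We now combine the two stages.

*Proof of Theorem 1 (i).* Compute $U$ by Lemma 4. We may assume that $U>0$. Apply Theorem 2 to the values $f_1,\dots,f_\ell$ of Lemma 1, with terminals $s,t$ for every class. For each $q'\in Q$, maximize $\sum_jf_jq_j$ over the integral vectors $0\le q\le q'$ with $\sum_jq_j\le k$. This is done greedily, taking large values first. Return the routing of the best vector found.

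Lemma 1, applied to an optimal solution, gives a routable vector $q^*$ with $\sum_jq_j^*\le k$ and
$$\sum_jf_jq_j^*\ge OPT-3\epsilon U\ge(1-18\epsilon)\,OPT .$$
Some $q'\in Q$ satisfies $q'\ge(1-\epsilon)q^*$. The componentwise minimum of $q'$ and $q^*$ is one of the vectors over which we maximize, and its value is at least $(1-19\epsilon)OPT$. It remains to replace $\epsilon$ by $\epsilon/19$. The time bound follows from $\ell=O(\log(1/\epsilon)/\epsilon)$ and $\Delta=(1/\epsilon)^{O(1)}$. □

Since Theorem 2 allows different terminals, the multicommodity scheme of [10] can be accelerated as well.

**Theorem 3.** *Consider $r$ commodities in a graph of treewidth at most $\omega$.*

*(i) Suppose that each commodity may use $k$ paths, where $k$ is arbitrary. For fixed $r$, $\omega$, and $\epsilon$, a flow of at least $1-\epsilon$ times the maximum total value can be computed in compact form in time $O(m)$.*

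*(ii) A $(1-\epsilon)$-approximate maximum integer multicommodity flow can be computed in time $(\omega r/\epsilon)^{O(\omega^2r)}\cdot m$.*

*Proof.* For (i), apply Lemma 4 to each commodity alone, and let $U$ be the largest estimate. The optimal total value is at least $U/6$, and no commodity sends more than $U$. Apply Lemma 1 with accuracy $\epsilon/r$ to the paths of each commodity in an optimal solution. The total loss is at most $3\epsilon U$. Now argue as above, with one class for each pair of a commodity and a value, and with the greedy choice made separately for each commodity.

For (ii), apply Theorem 2 with $\ell=r$ and $f_1=\dots=f_r=1$, and take a vector in $Q$ with maximum sum. □

### 3.3 The Exact Algorithm

Let $k\ge2$ and $\omega$ be constant, and assume that $t$ is reachable from $s$. We call $f\in\mathbb R_{\ge0}^k$ *realizable* if there are $k$ paths from $s$ to $t$ that can carry $f_1,\dots,f_k$. For $I\subseteq\{1,\dots,k\}$ we write $f(I):=\sum_{i\in I}f_i$.

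Once the paths are fixed, the possible vectors $f$ form a polytope given by $f\ge0$ and one inequality $f(I_e)\le u_e$ for each edge. As observed in [10, Lemma 1], some optimal vector therefore satisfies
$$Zf=c,\qquad\text{where } Z\in\{0,1\}^{k\times k}\text{ is nonsingular and } c_1,\dots,c_k\in\{0\}\cup\{u_e:e\in E\}. \tag{7}$$
We save almost two factors of $m$ over testing all these candidates. One comes from testing a whole line of vectors at once, the other from a binary search for the total value.

**Lemma 7.** *Given a line in $\mathbb R^k$, one can find a realizable vector on it together with its paths, or decide that there is none, in time $O(m\log m)$.*

*Proof.* First fix $f\ge0$. A *pattern* of a cluster $C$ is a tuple $(d_1,\dots,d_k)$ of functions $V\to\{-1,0,1\}$ that vanish outside $B(C)$. Each cluster has constantly many patterns. We assign to it a table of patterns as follows.

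For a cluster $\{e\}$ of level 0, choose a set $I$ with $f(I)\le u_e$ and a permitted direction of $e$ for each $i\in I$. Let $d_i$ be the net outflow of one unit sent in this direction, and let $d_i=0$ for $i\notin I$. The table contains all patterns that arise in this way. On higher levels, the table contains all patterns that are sums of one table entry from each child.

The vector $f$ is realizable if and only if the root table contains the pattern with $d_i(s)=1$ and $d_i(t)=-1$ for all $i$. Indeed, restricting $k$ suitable simple paths to each cluster produces table entries on all levels. Conversely, tracing this root pattern down yields $k$ integral $s,t$-flows of value one that respect the capacities when weighted by $f$. Each of them contains an $s,t$-path.

Now let $f$ move along the nonnegative part of the line. The truth value of each condition $f(I)\le u_e$ changes at no more than one point. The table of $C$ thus has at most $2^k|C|$ breakpoints. We store them in sorted order, together with the tables at and between them. This list is obtained by merging the lists of the children in time $O(|C|)$. Each of the $O(\log m)$ levels takes time $O(m)$, and the root list gives the answer. □

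*Proof of Theorem 1 (ii).* We first show how to decide whether $OPT\ge F$ for a given $F\ge0$. Since flows can be scaled down, this holds if and only if some realizable $f$ has $\sum_if_i=F$. In that case fix its paths and intersect their polytope with the hyperplane $\sum_if_i=F$.

A vertex of this intersection is determined by $k$ linearly independent equations: the equation $\sum_if_i=F$, and $k-1$ equations of the form $f(I)=c$ with $c\in\{0\}\cup\{u_e:e\in E\}$. Omitting one of the latter shows that the vertex lies on one of $O(m^{k-2})$ lines, which we can enumerate. By Lemma 7, the decision takes time $O(m^{k-1}\log m)$, and a positive answer comes with a solution of value $F$.

By (7), $OPT=\mathbf 1^{\top}Z^{-1}c$ for one of constantly many matrices $Z$. Fix $Z$ and split the coordinates of $c$ into two halves. The candidates for $OPT$ then form a sum set $Y_1+Y_2$, where $|Y_1|,|Y_2|\le N:=(m+1)^{\lceil k/2\rceil}=O(m^{k-1})$. Johnson and Mizoguchi [9] select the element of any given rank among these sums in time $O(N\log N)$.

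Binary search on the rank thus finds the largest candidate not exceeding $OPT$, if there is one, with $O(\log m)$ selections and decisions. The maximum over all $Z$ is $OPT$. □

## 4 Lower Bounds

The Strong Exponential Time Hypothesis (SETH) [8] states that there is no $\eta>0$ such that, for every fixed clause width, satisfiability of CNF formulas with $\nu$ variables can be decided in time $O(2^{(1-\eta)\nu})$. The lower bounds in this section refer to the usual word RAM. Their instances have polynomially bounded integral capacities after scaling. On such instances the algorithm of Section 3.3 handles only numbers with $O(\log m)$ bits.

### 4.1 The Exponent of the Exact Algorithm

**Theorem 4.** *Let $k\ge3$ and $\eta>0$ be fixed. Unless SETH fails,* MkSF *cannot be solved in time $O(m^{k-1-\eta})$ on graphs of treewidth at most four. With $k$ as the parameter,* MkSF *is W[2]-hard on these graphs. Both statements hold for directed and for undirected graphs.*

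The construction recognizes a number by two edges of complementary capacities, in a similar way to the verifier gadgets of [2].

*Proof.* An instance of Hitting Set consists of nonempty sets $H_1,\dots,H_d\subseteq\{1,\dots,N\}$ and a number $K\ge2$. It asks whether some set of at most $K$ elements meets every $H_c$. Put
$$k:=K+1,\qquad R:=KN+1,\qquad P:=3R,\qquad M:=10R,\qquad F:=KM+P .$$

*Construction.* We describe a directed graph. For the undirected case, ignore the directions; the argument below covers both cases. There are nodes $s,p_0,\dots,p_d$, and $t:=p_d$. From $s$ to $p_0$ there are $K$ edges of capacity $M+N$ and one edge of capacity $P+\frac12$.

For each $c$ and each $a\in H_c$ we create two gadgets, one of type I and one of type II. A gadget has four nodes $x,g,g',x'$ and the following edges.

- The *detour* is a path $x,g,g',x'$ of three edges of capacity $M+N$.
- The *test edges* lead from $x$ to $x'$. In type I there are two, of capacities $M+a$ and $(K-1)M-a$. In type II there is one, of capacity $KM-\frac a{2N}$.
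- The *thin edges* $(p_{c-1},g)$ and $(g',p_c)$ have capacity $P+\frac12$ in type I and $P+\frac a{2N}$ in type II.

The gadgets of $H_c$ are chained in any order by *connectors* of capacity $KM$. These lead from $p_{c-1}$ to the first $x$, from each $x'$ to the next $x$, and from the last $x'$ to $p_c$.

Without $p_{c-1}$ and $p_c$, the part belonging to $H_c$ is a chain of four-cycles, up to parallel edges, and has treewidth two. Different parts meet only in cut nodes. The treewidth of the graph is therefore at most four, and $m=O(K+\sum_c|H_c|)$. We claim that $OPT\ge F$ if and only if a hitting set of size at most $K$ exists.

*From a hitting set to a flow.* Let $a_1,\dots,a_K$, with repetitions allowed, meet all sets, and put $\zeta:=a_K/(2N)$. We use one *light* path of value $P+\zeta$ and $K$ *heavy* paths. Heavy path $i<K$ has value $M+a_i$. Heavy path $K$ has value $M-\zeta-\sum_{i<K}a_i$, which lies in $[M-R,M]$. The total is $F$. The paths fit on the edges at $s$, and the heavy paths together fit on the connectors.

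For each $c$, choose $i$ with $a_i\in H_c$. Select the gadget of $a_i$ of type I if $i<K$, and the one of type II if $i=K$. The light path runs along $p_{c-1},g,g',p_c$ through this gadget, and the heavy paths use its test edges. In type I, path $i$ takes the first test edge, and the other heavy paths, of total value $(K-1)M-a_i-\zeta$, take the second. In type II, their total $KM-\zeta$ fits exactly.

In every other gadget, heavy path 1 takes the detour. In type II the remaining heavy paths fit on the test edge. In type I, path $K$ takes the first test edge. The other $K-2$ heavy paths take the second, which is possible because $(K-2)(M+N)\le(K-1)M-N$.

*From a flow to a hitting set.* After scaling down, we may assume that the flow has value exactly $F$. The $k$ edges at $s$ have total capacity less than $F+R$. Each of them therefore carries more than its capacity minus $R$, and so it carries exactly one path. Thus there is a light path of value $P+\zeta>2R$ with $\zeta\le\frac12$, and there are $K$ heavy paths of values $M+z_i>M+N-R$. Moreover, $\sum_iz_i=-\zeta$.

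Heavy paths do not fit on thin edges, so each of them uses every connector. This implies $\zeta\ge0$. Since $F>KM$, it also implies that the light path uses no connector. For each $c$, the light path therefore passes from $p_{c-1}$ to $p_c$ through a single gadget, belonging to some $a\in H_c$. It uses both thin edges of this gadget and at least one edge of the detour.

A heavy path using this detour would use all three of its edges. This is impossible, because a heavy path and the light path together exceed $M+N$. Hence all heavy paths use the test edges of this gadget.

In type II, the thin edges give $\zeta\le a/(2N)$ and the test edge gives $\zeta\ge a/(2N)$, so $a=2N\zeta$. In type I, the load of the first test edge lies between $M+a-\zeta$ and $M+a$. This edge carries exactly one heavy path $i$, because two would exceed $18R>M+N$. Hence $a=\lceil z_i\rceil$.

Every $H_c$ thus contains one of the numbers $2N\zeta,\lceil z_1\rceil,\dots,\lceil z_K\rceil$. Since $\sum_iz_i\le0$, at most $K$ of these numbers are positive. This proves the claim.

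*Consequences.* Hitting Set is W[2]-hard with parameter $K$ [3], which gives the second statement. For the first we use the standard splitting argument of Pătraşcu and Williams [15]. Divide the $\nu$ variables of a CNF formula into $K=k-1$ groups of nearly equal size. The elements are the truth assignments to single groups. For each group, take the set of its assignments. For each clause, take the set of elements that satisfy it.

A hitting set of size at most $K$ exists if and only if the formula is satisfiable. Up to factors polynomial in the length of the formula, our graph has $2^{\nu/K}$ edges. We may assume that $\eta\le1$. An $O(m^{K-\eta})$-time algorithm would then decide satisfiability in time $2^{(1-\eta/K)\nu}$, again up to polynomial factors, contradicting SETH. □

### 4.2 Limits of Approximation

The dependence on $1/\epsilon$ in Theorem 1 (i) cannot be made polynomial unless P = NP. This follows from the three-node graph used in [11], if one starts from the strongly NP-hard 3-Partition problem [6].

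Given positive integers $a_1,\dots,a_{3p}$ with sum $p\beta$, each strictly between $\beta/4$ and $\beta/2$, take edges of capacities $a_1,\dots,a_{3p}$ from $s$ to a middle node. Add $p$ edges of capacity $\beta$ from there to $t$, and let $k=3p$. A partition into groups of sum $\beta$ gives a flow of value $p\beta$. Conversely, a flow of value greater than $p\beta-1$ has exactly one path on each edge at $s$. Grouping the numbers $a_i$ by the second edge of their path gives integral sums below $\beta+1$, so all these sums equal $\beta$. Accuracy $\epsilon=1/(2p\beta)$ therefore decides the instance.

Finally, we show that bounded treewidth cannot be replaced by planarity.

**Theorem 5.** *For $k=3$, it is NP-hard to approximate* MkSF *on planar graphs, directed or undirected, with a ratio better than $17/18$.*

*Proof.* Consider a CNF formula with variables $\xi_1,\dots,\xi_\nu$ and $\mu$ clauses. We build a grid with columns $0,\dots,\mu$. From top to bottom, each variable $\xi_i$ contributes a row for the literal $\xi_i$, a row for $\neg\xi_i$, and, if $i<\nu$, a *return row*. Vertical edges have capacity 2, and edges of return rows have capacity 7. In the row of a literal, the edge between columns $c-1$ and $c$ has capacity 5 if the literal occurs in clause $c$, and capacity 4 otherwise.

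We add the following nodes and edges outside the grid.

- A node $l_i$ is joined to the left ends, and a node $r_i$ to the right ends, of the two literal rows of $\xi_i$ by edges of capacity 4.
- Edges of capacity 7 join $r_i$ to the right end of the $i$-th return row, and the left end of this row to $l_{i+1}$.
- The source is joined to $l_1$ by two edges of capacities 4 and 3, and to the top left grid node by an edge of capacity 2.
- The sink is joined to $r_\nu$ by an edge of capacity 7, and to the bottom right grid node by an edge of capacity 2.

This graph is planar. In the directed case, literal rows run from $l_i$ to $r_i$, return rows run from $r_i$ to $l_{i+1}$, and vertical edges are present in both directions. The remaining edges leave $s$ or enter $t$.

Given a satisfying assignment, send a path of value 3 through the rows of the true literals and a path of value 4 through the rows of the false literals. Both use all return rows. A path of value 2 moves along the columns and crosses from column $c-1$ to column $c$ in the row of a true literal of clause $c$. The total value is 9.

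Conversely, three paths of total value 9 saturate the edges at $s$ and so have values 4, 3, and 2. The first two avoid all edges of capacity 2. They therefore saturate every return row and use different literal rows of each variable. Call a literal true if the path of value 3 uses its row. For every $c$, the third path must use an edge between columns $c-1$ and $c$. Only an edge of capacity 5 in the row of a true literal has room for it. Hence the formula is satisfied.

For an unsatisfiable formula we thus have $OPT<9$. A nonsingular matrix in $\{0,1\}^{3\times3}$ has determinant $\pm1$ or $\pm2$, so $2\,OPT$ is an integer by (7). It follows that $OPT\le17/2$. □

**Corollary 1.** *Assume that P ≠ NP. Then* MkSF *has a polynomial time approximation scheme on a minor-closed class of graphs if and only if the class has bounded treewidth. In that case it has a linear-time scheme with output in compact form.*

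*Proof.* Robertson and Seymour [16] show that excluding any fixed planar graph as a minor bounds the treewidth. A minor-closed class of unbounded treewidth therefore contains all simple planar graphs. Parallel edges in the proof of Theorem 5 can be subdivided, so that theorem applies to such a class. The other direction is Theorem 1 (i). □
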